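# Two Smoothed Dimensions Make Γ-multicalibration Exponentially Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrating a $d$-dimensional property, in place of a distribution over $n$ classes, is meant to make the cost of calibration depend only on $d$. Finocchiaro, Ganson and Khurana propose Lipschitz elicitable properties for this purpose and suggest a sample complexity of $\epsilon^{-(d+2)}$. We show that this class admits no polynomial rate once $d\ge2$. We construct a 1-Lipschitz elicitable property with values in the plane whose multicalibration requires $2^{\Omega(1/\sqrt\epsilon)}$ samples. For $k$ binary attributes and $\epsilon=O(k^{-2})$, we determine the worst-case sample complexity up to an absolute constant: it is $\Theta(d\,2^k/\epsilon^2)$ for every $d\ge2$. Treating each intersection of attributes separately is therefore optimal. Along the way, we prove that every 1-Lipschitz elicitable property can be estimated from $O(d/\epsilon^2)$ samples, however many classes there are.

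## 1 Introduction

A predictor is calibrated for a statistic $\Gamma$ if, among the instances receiving the prediction $u$, the label distribution has statistic close to $u$. Multicalibration asks for the same guarantee within each of several groups. When $\Gamma$ is the whole label distribution, the number of possible predictions is exponential in the number of classes, which makes low-dimensional statistics attractive.

Finocchiaro, Ganson and Khurana [1] develop this idea for discrete decisions. They replace a decision rule by a Lipschitz elicitable property $\Gamma:\Delta_{\mathcal Y}\to\mathbb R^d$ from which the decision can be recovered. They construct such properties for $d=1$ and propose general $d$ as the next step. At the end of their Section 4, they remark that the multicalibration results of Collina et al. [2] should extend to a rate of $\epsilon^{-(d+2)}$.

We show that the extension fails at $d=2$. Let $\mathrm{SC}_d(k,\epsilon)$ be the worst-case sample complexity of multicalibrating a 1-Lipschitz elicitable $d$-dimensional property with respect to $k$ binary attributes (Definition 3).

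**Theorem 1.** There are absolute constants $c,C>0$ such that for all $d\ge2$, $k\ge1$ and $0<\epsilon\le2^{-20}$,
$$
\frac{c\,d}{\epsilon^2}\,2^{\min\{k,\;c/\sqrt\epsilon\}}
\;\le\;\mathrm{SC}_d(k,\epsilon)\;\le\;
\min\Big\{\frac{C\,d}{\epsilon^2}\,2^k,\;\;2^{Cd/\epsilon^5}\log(2k)\Big\}.
$$
In contrast, $\mathrm{SC}_1(k,\epsilon)\le C\epsilon^{-6}\log(k/\epsilon)$.

The bounds match in all three parameters when $k\le c/\sqrt\epsilon$. When $d\ge2$ is fixed and $c/\sqrt\epsilon\le k\le\mathrm{poly}(1/\epsilon)$, the sample complexity is $\exp(\epsilon^{-\Theta(1)})$. We do not determine the exact exponent in this second range.

Section 3 constructs the hard property and shows that it exposes every attempt to pool different features. Section 4.1 derives the lower bound. Sections 4.2 and 4.3 prove the two upper bounds, using the Borsuk–Ulam theorem to remove all dependence on $n$. Section 4.4 treats scalar properties.

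## 2 Background and related work

Features lie in $\mathcal X$, labels lie in a finite set $\mathcal Y$ of size $n$, and samples are drawn i.i.d. from a distribution $D$. We write $D_{Y\mid\cdot}$ for conditional label distributions and $\delta_y$ for a point mass.

The framework of [1] allows any $L_p$ norm. We use the $L_1$ norm $\|\cdot\|$ on both $\Delta_{\mathcal Y}$ and $\mathbb R^d$, so Lipschitz continuity refers to total variation. For fixed $d$, the choice of norm on $\mathbb R^d$ affects only constants.

### 2.1 Properties and Lipschitz elicitation

**Definition 1 (Elicitation, refinement).** A loss $L:\mathbb R^d\times\mathcal Y\to\mathbb R_+$ *elicits* $\Gamma:\Delta_{\mathcal Y}\to\mathbb R^d$ if $\Gamma(p)$ is the unique minimizer of $\mathbb E_{Y\sim p}L(\cdot,Y)$ for every $p$. The property $\Gamma$ *refines* a discrete property $\gamma$ if some link $\psi$ satisfies $\psi(\Gamma(p))\in\gamma(p)$ for every $p$.

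Let $\mathcal P_d$ be the class of 1-Lipschitz elicitable properties with values in $\mathbb R^d$, over all finite label sets. Two values of such a property differ by at most 2. For $K$-Lipschitz properties, replace $\epsilon$ by $\epsilon/K$ throughout.

Expected loss is linear in $p$, so the level sets of an elicitable property are convex. Our upper bounds use elicitability only through this fact.

### 2.2 Calibration and multicalibration of properties

A *predictor* $g$ assigns to each $x$ a distribution on a common finite subset of $\mathbb R^d$. We write $U\sim g(X)$ for its prediction. Fix *attributes* $a_1,\dots,a_k:\mathcal X\to\{0,1\}$ and put $a_0\equiv0$.

**Definition 2 (Γ-multicalibration error).**
$$
\mathrm{MC}(g)=\max_{0\le i\le k}\ \mathbb E\,\big\|\Gamma(D_{Y\mid U,\,a_i(X)})-U\big\|.
$$

The term $i=0$ is the $\Gamma$-calibration error of [1]. Each other term adds the mass-weighted errors on the groups $\{a_i=0\}$ and $\{a_i=1\}$. Up to a factor of two, $\mathrm{MC}$ is thus the largest weighted error over $2k+1$ groups.

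**Definition 3 (Sample complexity).** $\mathrm{SC}_d(k,\epsilon)$ is the least $m$ for which the following holds. For every $\Gamma\in\mathcal P_d$, every $\mathcal X$ and every $k$ attributes, some learner uses $m$ samples and, for every $D$, returns $g$ with $\mathrm{MC}(g)\le\epsilon$ with probability at least $2/3$.

Multicalibration is due to Hébert-Johnson et al. [4], and Noarov and Roth [5] connect it to elicitation. The closest results to ours are the following.

- Collina et al. [2] obtain $\widetilde\Theta(\epsilon^{-3})$ for means and several other regular scalar properties, with polynomially many groups. They note that means can also be estimated separately on each intersection of groups.
- Lu et al. [3] obtain the exponent $d+2$ for multilevel properties under regularity conditions.

Both papers prove lower bounds by forcing a multicalibrated predictor to be accurate and then decoding hidden signs from it. We use the same outline. Their hard instances have polynomially many features, separated by their property values. Ours has exponentially many features whose property values are all close together.

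Superpolynomial lower bounds are known for auditing [6] and for online calibration [7, 8]. In those results the dimension of the prediction grows.

## 3 Constructing a hard 2-dimensional Lipschitz elicitable property

**Motivating example.** Let $X$ be uniform on $\{0,1\}^k$, let the attributes be its bits, and let the label begin with $X$. Suppose one coordinate of $\Gamma$ is proportional to $j/k$, where $j$ is the length of the prefix shared by most labels. If a predictor pools all features with a given prefix of length $j$, conditioning on bit $j+1$ raises this coordinate by order $1/k$. The predictor can spread this error over the attributes by varying $j$, but an error of order $1/k^2$ remains.

To turn this into a proof, we need a notion of prefix length that is Lipschitz and elicitable in two dimensions. It must also respond to arbitrary weighted pools, including those placed at the transition between two lengths.

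### 3.1 A tree of triangles

Let the labels be $\{0,1\}^{k+1}$. For a binary string $v$, let $p(v)$ be the probability that the label begins with $v$. Set
$$
\tau_j=\frac12+\frac j{8k}\quad(0\le j\le k),\qquad \tau_{k+1}=\frac34,\qquad w_j=\tau_{j+1}-\tau_j .
$$
Thus $w_j=1/(8k)$ for $j<k$, and $w_k=1/8$.

A *node* is a string $v$ of length $j\le k$. It has three *slacks*
$$
s^v_*(p)=p(v)-\tau_j,\qquad s^v_b(p)=\tau_{j+1}-p(vb)\quad(b=0,1).
$$
Any two slacks sum to at least $w_j$, because $p(vb)\le p(v)\le1$ and $\tau_j\ge1/2$. In particular, at most one is nonpositive.

> **Algorithm 1 (The property $(h,z)$).** Given $p$, define for each node $v$ a probability vector $\lambda^v=(\lambda^v_*,\lambda^v_0,\lambda^v_1)$.
>
> 1. If some slack $s_i^v(p)$ is nonpositive, put all the weight on $i$.
> 2. Otherwise, take $\lambda_i^v$ proportional to $1/s_i^v(p)$.
>
> Return
> $$h(p)=\sum_v w_{|v|}(\lambda_0^v+\lambda_1^v),\qquad z(p)=\frac1{8k}\sum_v3^{-|v|}(\lambda^v_1-\lambda^v_0).$$

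Call a string $v$ *heavy* if $p(v)\ge\tau_{|v|}$. The heavy strings form a path starting at the empty string. The longest heavy node is called *active*.

A proper prefix of the active node puts all its weight on its heavy child. A node that is not heavy puts all its weight on $*$. Hence, if $v$ is active and has length $j$,
$$
h(p)=\tau_j-\tau_0+w_j(\lambda_0^v+\lambda_1^v).\tag{1}
$$
The range of $(h,z)$ lies in a binary tree of triangles, and $\lambda^v$ gives barycentric coordinates in the triangle of the active node.

**Proposition 2.** The property $(h,z)$ is elicitable and 3-Lipschitz, and its value determines the active node.

The active node minimizes the expected value of the discrete loss
$$
\ell(v,y)=\sum_{v'\text{ a prefix of }v}\big(\tau_{|v'|}-\mathbf 1[y\text{ begins with }v']\big).
$$
So $(h,z)$ is a smoothing of a discrete property in the sense of [1]. That property is a variant, with depth-dependent thresholds, of the Bayes rule for hierarchical classification [9].

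### 3.2 Every pool is detected

Write $p^{i,b}$ for $p$ conditioned on $y_i=b$. Terms involving null events are omitted.

**Proposition 3.** Suppose that for all $x\in\{0,1\}^k$ and $b\in\{0,1\}$,
$$
\text{(a) }\ p(x)\le\tfrac78,\qquad\qquad\text{(b) }\ p(xb)\le\tfrac{17}{24}\,p(x).
$$
Then
$$
\sum_{i=1}^k\sum_{b}p(y_i=b)\,\big|h(p^{i,b})-h(p)\big|\ \ge\ \frac{2^{-11}}k .
$$

Both propositions are proved in Appendix A.

## 4 Application to Γ-multicalibration

### 4.1 The lower bound

**Theorem 4.** If $d\ge2$ and $\epsilon\le2^{-20}k^{-2}$, then $\mathrm{SC}_d(k,\epsilon)\ge2^{-42}\,d\,2^k/\epsilon^2$.

*Proof.* **The instance.** Put $r=\max\{1,d-2\}\ge d/3$ and $\mathcal Y=\{0,1\}^{k+1}\times[r]$. For $1\le i\le d-2$, let $\phi_i(p)$ be the probability that bit $k+1$ of the label is 1 and its last component is $i$. Define
$$
\Gamma=(h,z,\phi_1,\dots,\phi_{d-2}),
$$
where $h$ and $z$ are applied to the marginal on $\{0,1\}^{k+1}$. This property is 4-Lipschitz. It is elicited by adding squared losses for the $\phi_i$ to the loss from Proposition 2. Thus $\Gamma/4\in\mathcal P_d$, and we may work with $\Gamma$ at accuracy $\epsilon'=4\epsilon\le2^{-18}k^{-2}$.

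Let $X$ be uniform on $\mathcal X=\{0,1\}^k$ and let $a_i(x)=x_i$. Put $\alpha=2^{13}\epsilon'\le1/32$. For $\sigma\in\{\pm1\}^{\mathcal X\times[r]}$, the distribution $D_\sigma$ has label $Y=(X,B,I)$. Here $I$ is uniform on $[r]$ and independent of $X$, and
$$
\Pr[B=1\mid X,I]=\tfrac13+\alpha\sigma_{X,I}\in[\tfrac7{24},\tfrac9{24}].
$$

Suppose that $\mathrm{MC}(g)\le\epsilon'$ under $D_\sigma$. Let $p_u=D_{Y\mid U=u}$, and let $\mu_u$ be the law of $X$ given $U=u$. The law $\mu_u$ can be computed from $g$ without knowing $\sigma$. Call $u$ *pure* if some feature $x(u)$ has $\mu_u(x(u))>7/8$.

**Most predictions are pure.** If $u$ is not pure, then $p_u$ satisfies both conditions of Proposition 3. Also $a_i(X)$ is bit $i$ of the label, so $D_{Y\mid U=u,\,a_i=b}=p_u^{i,b}$. The triangle inequality through the first coordinate of $U$ gives
$$
\mathbb E\,|h(D_{Y\mid U,a_i})-h(p_U)|\le2\epsilon'\qquad(1\le i\le k).
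$$
Summing over $i$ and applying Proposition 3,
$$
\Pr[U\text{ is not pure}]\le2^{12}k^2\epsilon'\le1/64.
$$

**Pure predictions reveal signs.** Let $u$ be pure, let $x=x(u)$, and fix $i\in[r]$. We exhibit a coordinate of $\Gamma$ and a threshold computable from $\mu_u$. That coordinate of $\Gamma(p_u)$ will be at least $\alpha/(128r)$ from the threshold, on the side determined by $\sigma_{x,i}$.

If $d\ge3$, use $\phi_i$ with threshold $1/(3r)$:
$$
\sigma_{x,i}\Big(\phi_i(p_u)-\frac1{3r}\Big)=\frac\alpha r\sum_{x'}\mu_u(x')\sigma_{x,i}\sigma_{x',i}\ge\frac{3\alpha}{4r}.
$$

If $d=2$, use $h$. Put $\pi=\mu_u(x)>7/8$ and $q=\frac13+\alpha\sigma_{x,1}$. The node $x$ is active, and (1) gives
$$
h(p_u)=\frac18+\frac18\cdot\frac{s_*}{s_*+\bar s},\qquad s_*=\pi-\frac58,\qquad
\bar s=\frac{(\frac34-\pi q)(\frac34-\pi(1-q))}{\frac32-\pi}.
$$
For $q\in[7/24,9/24]$ we have $s_*\ge1/4$, $s_*+\bar s\le1$, and
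$$
\frac{\partial\bar s}{\partial q}=\frac{\pi^2(1-2q)}{3/2-\pi}\ge\frac14 .
$$
So $h(p_u)$ decreases in $q$ at rate at least $1/128$. Its value at $q=1/3$ is the required threshold.

Now guess $\sigma_{x(u),i}$ by comparing the same coordinate of $u$ with the threshold. Each wrong guess contributes at least $\alpha/(128r)$ to $\|\Gamma(p_u)-u\|$, in its own coordinate. The fraction of wrong guesses among $i\in[r]$ is therefore at most $128\|\Gamma(p_u)-u\|/\alpha$.

**Decoding.** For each $x$, draw $u\sim g(x)$. If $u$ is pure and $x(u)=x$, use these guesses for $\sigma_{x,1},\dots,\sigma_{x,r}$. Otherwise guess $+1$. The expected fraction of wrong signs is at most
$$
\Pr[U\text{ not pure}]+\Pr[U\text{ pure},\,X\ne x(U)]+\frac{128\epsilon'}\alpha
\le\frac1{64}+\frac18+\frac1{64}<\frac16 .
$$
A learner that succeeds with probability $2/3$ thus gives a decoder with expected error fraction at most $\frac13+\frac23\cdot\frac16=\frac49$.

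Average over uniform $\sigma$, as in Assouad's method. Some sign is guessed with error probability at most $4/9$. Hence some $\sigma,\sigma'$ differing in one entry have $\mathrm{TV}(D_\sigma^m,D_{\sigma'}^m)\ge1/9$. Bounding the Bernoulli divergence by $\chi^2$ gives $\mathrm{KL}(D_\sigma\|D_{\sigma'})\le20\alpha^2/(r2^k)$. Pinsker's inequality now yields
$$
m\ge\frac{r2^k}{810\,\alpha^2}\ge2^{-42}\frac{d\,2^k}{\epsilon^2}.\qquad\blacksquare
$$

Adding constant attributes leaves $\mathrm{MC}$ unchanged, so $\mathrm{SC}_d$ is nondecreasing in $k$. The lower bound in Theorem 1 follows by using $\min\{k,\lfloor2^{-10}/\sqrt\epsilon\rfloor\}$ attributes.

For $d=2$ the instance has $n=2^{k+1}$ classes, so the bound is $\Omega(n/\epsilon^2)$. It therefore also excludes every rate polynomial in $k$, $1/\epsilon$ and $\log n$.

### 4.2 A matching upper bound

To match Theorem 4, we estimate $\Gamma$ on each intersection of attributes. Lipschitz continuity alone does not make this cheap: estimating the distance to the uniform distribution takes $\Omega(n/\log n)$ samples [10]. Convex level sets remove the dependence on $n$.

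Our tool adapts the convex partitions behind Gromov's waist inequality [11]; see also Klartag [12]. It is proved in Appendix A.

**Lemma 5.** Let $\Gamma\in\mathcal P_d$, let $G$ be standard Gaussian in $\mathbb R^N$, and let $P:\mathbb R^N\to\Delta_{\mathcal Y}$ be measurable. There is a finite-valued function $Z$ of $G$ such that
$$
\Gamma\big(\mathbb E[P(G)\mid Z]\big)=\Gamma\big(\mathbb E P(G)\big)\ \text{ a.s.},\qquad\sum_{i=1}^NV_i\le2d,
$$
where $V_i=\mathbb E\operatorname{Var}(G_i\mid Z)$.

**Theorem 6 (Estimation independent of the number of classes).** Let $\Gamma\in\mathcal P_d$, and let $\hat p_m$ be the empirical distribution of $m$ samples from $p$. Then
$$
\mathbb E\|\Gamma(\hat p_m)-\Gamma(p)\|\le200\sqrt{d/m}.
$$

*Proof.* We first compare a sample with a random half of itself. Fix labels $y_1,y_1',\dots,y_m,y_m'$. For $x\in[-1,1]^m$, put
$$
Q(x)=\frac1{2m}\sum_i\big((1+x_i)\delta_{y_i}+(1-x_i)\delta_{y_i'}\big).
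$$
The map $Q$ is affine and $(1/m)$-Lipschitz.

From $x$, take the random step $x_i'=x_i+\rho_i\xi_i$, where $\rho_i=1-|x_i|$ and the $\xi_i$ are independent and uniform on $[-1,1]$. Represent $\xi_i$ as $2\Phi(G_i)-1$, with $\Phi$ the Gaussian distribution function. This is a 1-Lipschitz function of $G_i$.

Lemma 5 with $P(G)=Q(x')$ gives $\Gamma(Q(\mathbb E[x'\mid Z]))=\Gamma(Q(x))$ and $\mathbb E\operatorname{Var}(x_i'\mid Z)\le\rho_i^2V_i$. Therefore
$$
\mathbb E\|\Gamma(Q(x'))-\Gamma(Q(x))\|
\le\frac{\mathbb E\|x'-\mathbb E[x'\mid Z]\|}m
\le\frac1m\sum_i\rho_i\sqrt{V_i}
\le\frac{\sqrt{2d}}m\|\rho\|_2.\tag{2}
$$

Repeat this step with fresh randomness, starting from $x=0$. With the convention $\operatorname{sign}(0)=1$,
$$
1-|x_i'|\le\rho_i\big(1-\operatorname{sign}(x_i)\xi_i\big),\qquad
\kappa:=\mathbb E\sqrt{1+\xi_i}=\frac{2\sqrt2}3<1.
$$
After $t$ steps we thus have $\mathbb E\rho_i^2\le\mathbb E\sqrt{\rho_i}\le\kappa^t$. The coordinates are independent bounded martingales, so they converge to a uniform vector $\zeta\in\{\pm1\}^m$. Summing (2) over the steps,
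$$
\mathbb E\|\Gamma(Q(\zeta))-\Gamma(Q(0))\|\le\frac{\sqrt{2d/m}}{1-\sqrt\kappa}\le50\sqrt{d/m}.
$$

Now draw the $2m$ labels independently from $p$. Then $Q(\zeta)$ has the law of $\hat p_m$, and $Q(0)$ has the law of $\hat p_{2m}$. The expected error $e(m)$ therefore satisfies $e(m)\le e(2m)+50\sqrt{d/m}$. By the law of large numbers, $e(2^jm)\to0$ as $j\to\infty$. Summing the geometric series proves the claim. $\blacksquare$

The *plug-in estimate* on a subset of $\mathcal X$ is $\Gamma$ applied to the empirical label distribution there. If the subset contains no sample, we use a fixed value of $\Gamma$.

**Corollary 7.** $\mathrm{SC}_d(k,\epsilon)=O(d\,2^k/\epsilon^2)$.

*Proof.* Partition $\mathcal X$ by the values of all $k$ attributes. Consider a cell of mass $\pi>0$ that receives $M$ samples. By Theorem 6, its plug-in estimate has conditional expected error at most $200\sqrt{2d/(M+1)}$. Also $\mathbb E[1/(M+1)]\le1/(m\pi)$. The expected mass-weighted error is thus at most
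$$
300\sum_{\text{cells}}\sqrt{d\pi/m}\le300\sqrt{d\,2^k/m}.
$$
Predict these estimates, perturbed by at most $\epsilon/2$ so that they are distinct. The prediction then determines every attribute. Hence $\mathrm{MC}$ is at most the weighted error plus $\epsilon/2$, and Markov's inequality finishes the proof. $\blacksquare$

### 4.3 Many attributes

The exponential growth in $k$ eventually stops. The reason is that a property in $\mathcal P_d$ cannot respond to many nearly independent attributes. Let $H$ denote entropy in nats.

**Lemma 8.** Let $\Gamma\in\mathcal P_d$. Let $A_1,\dots,A_N$ be bits jointly distributed with $Y$, and put $T=\sum_iH(A_i)-H(A_1,\dots,A_N)$. Then
$$
\frac1N\sum_i\mathbb E\|\Gamma(D_{Y\mid A_i})-\Gamma(D_Y)\|\le12(d/N)^{1/3}+3\sqrt{T/N}.
$$

The proof is in Appendix A. We make $T$ small by conditioning on random attributes, following Montanari [13] and Raghavendra and Tan [14].

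**Theorem 9.** For $\epsilon\le1$, $\mathrm{SC}_d(k,\epsilon)\le2^{O(d/\epsilon^5)}\log(2k)$.

*Proof.* Put $\eta=\epsilon/5$, $N=\lceil d(24/\eta)^3\rceil$ and $M=\lceil36N/\eta^2\rceil$. For $S\subseteq\{0,\dots,k\}$, write $a_S=(a_i(X))_{i\in S}$ and define
$$
R_D(S,i)=\mathbb E\|\Gamma(D_{Y\mid a_S,a_i})-\Gamma(D_{Y\mid a_S})\|.
$$

**A stable random partition.** We claim that every $D$ admits a distribution $\omega$ on sets of size less than $M$ with
$$
\max_i\ \mathbb E_{S\sim\omega}R_D(S,i)\le\eta.\tag{3}
$$
By the minimax theorem, it suffices to achieve this on average over $i\sim\nu$, for any given distribution $\nu$.

Draw $i_1,i_2,\dots$ independently from $\nu$, and let $H_t=\mathbb E\,H(a_{i_{t+1}}\mid a_{i_1},\dots,a_{i_t})$. This sequence is nonincreasing and lies in $[0,\ln2]$. Choose $t$ uniformly from $\{0,\dots,M-1\}$ and put $S=\{i_1,\dots,i_t\}$.

Conditionally on the indices and on $a_S$, apply Lemma 8 to $a_{i_{t+1}},\dots,a_{i_{t+N}}$. The chain rule and telescoping give
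$$
\mathbb E\,T=\frac1M\sum_{t=0}^{M-1}\sum_{l=0}^{N-1}(H_t-H_{t+l})\le\frac{N^2}M.
$$
By Jensen's inequality, $\mathbb E_S\mathbb E_{i\sim\nu}R_D(S,i)\le12(d/N)^{1/3}+3\sqrt{N/M}\le\eta$. This proves (3).

**Uniform estimation.** The partitions generated by at most $M$ attributes have at most $(2k+1)^M$ distinct nonempty cells in total. Take
$$
m=C\,4^M\eta^{-3}\big(d+M\log(2k+1)\big)
$$
for a large absolute constant $C$. With probability at least $2/3$, both of the following hold.

- Every cell has empirical mass within $\eta2^{-M}/8$ of its true mass.
- Every cell of mass at least $\eta2^{-M}/4$ has plug-in error at most $\eta/2$.

The first follows from Hoeffding's inequality and a union bound. It ensures that each cell in the second receives $m'\ge m\eta2^{-M}/8$ samples. Given $m'$, Theorem 6 and McDiarmid's inequality bound the plug-in error by $200\sqrt{d/m'}+s$, except with probability $e^{-m's^2/2}$. Taking $s=\eta/4$ and a union bound gives the second.

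On this event, each of these partitions has mass-weighted plug-in error at most $\eta$. Its vector of cell masses is also estimated to within $\eta$ in $L_1$.

**The predictor.** Choose $\omega$ satisfying (3) for the empirical distribution $\hat D$. On input $x$, draw $S\sim\omega$ and output the plug-in estimate on the cell of $a_S$ containing $x$. Perturb the outputs by at most $\eta$ so that they determine both $S$ and the cell.

Conditioning on $U$ and $a_i$ now selects $S$ and a cell of $a_{S\cup\{i\}}$. Term $i$ of $\mathrm{MC}$ is therefore at most $\mathbb E_\omega R_{\hat D}(S,i)$ plus three errors: $\eta$ for the perturbation, $\eta$ for the plug-in estimates on the finer cells, and $2\eta$ for their masses. The total is at most $5\eta=\epsilon$. $\blacksquare$

### 4.4 Separately elicitable coordinates

The lower bound depends on the coordinates being elicitable only jointly. Any fixed number of Lipschitz elicitable scalars, such as those built in [1], can be multicalibrated together at a polynomial rate.

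**Proposition 10.** Suppose each coordinate of $\Gamma\in\mathcal P_d$ is elicitable, and let $\epsilon\le1/2$. Then $(d/\epsilon)^{O(d)}\log(2k)$ samples suffice to reach $\mathrm{MC}\le\epsilon$. For $d=1$, $O(\epsilon^{-6}\log(k/\epsilon))$ samples suffice.

The proof, in Appendix A, applies the standard minimax method of [15]. Together with Theorems 4 and 9 and Corollary 7, it completes Theorem 1.

## 5 Discussion

Lipschitz elicitation complexity does control the cost of estimating a property, at the rate $d/\epsilon^2$. Without groups, a constant predictor is therefore $\Gamma$-calibrated at the same cost. With groups, the learner must also pool features, and counting the $O(\epsilon^{-d})$ bins of the report space no longer predicts the cost. Our planar example needs exponentially many distinct predictions. This does not contradict the post-processing theorems of [1], but a rate of $\epsilon^{-(d+2)}$ requires assumptions beyond Lipschitz continuity and elicitability.

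**Future work.** For fixed $d\ge2$ and many attributes, the power of $1/\epsilon$ in the exponent lies between $1/2$ and $5$, and its value is open. The loss eliciting our example is not convex, and we do not know whether a convex loss can give the same lower bound in dimension two. It is also open whether the lower bound survives the stronger assumption of $L_2$-Lipschitz continuity on the simplex.

**Broader impacts.** Rounding can merge predictions that are each accurate and produce substantial error on subgroups. For a vector-valued property, calibration should be checked after any binning is applied.

## A Omitted proofs

### Proof of Proposition 2

**The value determines all the weights.** Define points $P_v\in\mathbb R^2$ by $P_\emptyset=0$ and
$$
P_{vb}=P_v+\Big(w_{|v|},\ \frac{(2b-1)3^{-|v|}}{8k}\Big).
$$
If $v$ is active, then $(h,z)=\lambda^v_*P_v+\lambda^v_0P_{v0}+\lambda^v_1P_{v1}$.

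If $|v|<k$, neither child is heavy, so $\lambda_*^v>0$. By (1), $|v|$ is thus the largest $j\le k$ with $\tau_j-\tau_0\le h$.

Measure the second coordinate in units of $3^{-j}/(8k)$. Each triangle at depth $j$ extends one unit to either side of its vertex $P_v$. Distinct strings of length $j$ have vertices at least three units apart, since the first differing bit contributes at least six units and later bits cancel at most half of that contribution. So $z$ determines $v$. Barycentric coordinates then determine $\lambda^v$, and $v$ determines all other weights.

**Elicitability.** The vector $\lambda^v(p)$ is the unique minimizer of $\sum_i\lambda_i^2s_i^v(p)$ over probability vectors. When all slacks are positive, this follows from Cauchy–Schwarz. When $s_i\le0$, the other slacks are positive, so the sum is at least $s_i$, with equality only if $\lambda_i=1$.

For a report $u=(h,z)(q)$, define
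$$
L(u,y)=\sum_v\sum_i\lambda_i^v(q)^2\,s_i^v(\delta_y).
$$
By the first part, this depends on $q$ only through $u$. The slacks are affine in $p$, so the expected loss under $p$ is $\sum_{v,i}\lambda^v_i(q)^2s_i^v(p)$. Among these reports it is uniquely minimized at $(h,z)(p)$. The loss is bounded, so we can give all other reports a larger constant loss and then add a constant to make $L$ nonnegative.

**Lipschitz continuity.** Fix a node of length $j$. Its weights are continuous, because when one slack tends to zero the other two stay bounded away from zero. Where all slacks are positive, we have $\lambda_i\le s_l/(s_i+s_l)\le s_l/w_j$ for $i\ne l$. Hence
$$
\Big\|\frac{\partial\lambda}{\partial s_l}\Big\|=\frac{2\lambda_l(1-\lambda_l)}{s_l}\le\frac{4\lambda_l}{w_j}.
$$
Traverse the segment from $p$ to $q$ in unit time. Each slack has speed at most $\|p-q\|/2$, so $\lambda$ has speed at most $2\|p-q\|/w_j$.

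The segment splits into finitely many intervals on which the active node is fixed. On each interval only that node's weights vary. There $h$ has speed at most $\|p-q\|$ and $z$ has speed at most $2\|p-q\|$. Integrating proves the bound. $\blacksquare$

### Proof of Proposition 3

Condition (b) is preserved by mixing and by conditioning on any of the first $k$ bits. It ensures that no string of length $k+1$ is heavy. So, for all distributions considered below, the active node has $s_0,s_1>0$ and
$$
t:=\lambda_0+\lambda_1=\frac{s_*}{s_*+\bar s},\qquad\text{where }\ \bar s=\frac{s_0s_1}{s_0+s_1}.
$$
Since $s_*\le1/2$ and $\bar s\le(s_0+s_1)/4\le3/8$, we have $s_*+\bar s\le1$. Let $v$ be the active node of $p$, and let $j=|v|$.

**Case 1: $p(v)>7/8$.** By (a), $j<k$. Let $vb$ be the heavier child, so that $p(vb)\ge7/16$. Then $p(y_{j+1}=b)\le p(vb)+1/8$, which gives $p^{j+1,b}(vb)\ge7/9$.

Under $p^{j+1,b}$, the node $vb$ is therefore heavy and has $s_*\ge7/9-5/8>1/8$. Its value of $\lambda_0+\lambda_1$ is at least $1/8$ if it is active, and equals 1 otherwise. Consequently
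$$
h(p^{j+1,b})\ge\tau_{j+1}-\tau_0+\frac1{64k}\ge h(p)+\frac1{64k}.
$$
This one term contributes at least $7/(1024k)$ to the sum.

**Case 2: $p(v)\le7/8$.** For $i\le j$, put $\beta_i=p(y_i\ne v_i)$. Then $\beta_i\le1/2$, and a union bound gives $\sum_{i\le j}\beta_i\ge1/8$.

Fix $i$ with $\beta_i>0$. Along the segment from $p$ to $p^{i,v_i}$, the masses of $v$ and all its extensions are multiplied by a common factor $\theta$. This factor runs from 1 to $1/(1-\beta_i)\le2$. The node $v$ stays heavy, so the active node $v'$ equals or extends $v$. It is locally constant except at finitely many values of $\theta$.

Let a dot denote differentiation in $\theta$. Since $\theta p(v')\ge1/2$, the slacks at $v'$ satisfy $\dot s_*=p(v')\ge1/4$. Moreover,
$$
-\dot{\bar s}=\frac{s_1^2\,p(v'0)+s_0^2\,p(v'1)}{(s_0+s_1)^2}\ge\frac1{32}.
$$
Indeed, the heavier child has $p$-mass at least $1/8$. It has the smaller slack, so its coefficient is at least $1/4$. It follows that
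$$
\dot t=\frac{\bar s\,\dot s_*-s_*\dot{\bar s}}{(s_*+\bar s)^2}\ge\frac1{32},
$$
and (1) gives $\dot h\ge1/(256k)$. Since $h$ is continuous, integration yields
$$
(1-\beta_i)\big(h(p^{i,v_i})-h(p)\big)\ge\frac{\beta_i}{256k}.
$$
Summing over $i\le j$ gives at least $2^{-11}/k$. $\blacksquare$

### Proof of Lemma 5

We use three classical facts.

- **Borsuk–Ulam.** A continuous map $S^d\to\mathbb R^d$ agrees on some pair of antipodal points.
- **Brascamp–Lieb [16].** A standard Gaussian conditioned on a convex set of positive measure has covariance at most the identity.
- **Moment comparison, from Borell's lemma [17].** If $W$ is a centered linear functional of a log-concave random vector, then $(\mathbb E|W|)^2\ge c_0\mathbb EW^2$ for an absolute constant $c_0>0$.

If $N\le d$, take $Z$ constant. Otherwise, consider finite partitions of $\mathbb R^N$, up to null sets, into nonempty open convex cells. Call a partition *admissible* if every cell $K$ satisfies $\Gamma(\mathbb E[P(G)\mid G\in K])=\Gamma(\mathbb EP(G))$. The trivial partition is admissible.

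Let $Z$ be the cell containing $G$. Let $b_K$ and $\Sigma_K$ be the conditional mean and covariance of $G$ on $K$. Choose an admissible partition for which $\sum_iV_i=\mathbb E\operatorname{tr}\Sigma_Z$ is within $c_0d/N$ of its infimum. If $e_K$ is the $(d+1)$-st largest eigenvalue of $\Sigma_K$, Brascamp–Lieb gives
$$
\operatorname{tr}\Sigma_K\le d+Ne_K.\tag{4}
$$

For a unit vector $\theta$ in the span of the top $d+1$ eigenvectors, let $K_\theta=\{x\in K:\langle\theta,x-b_K\rangle>0\}$. This set has positive measure, and $\Gamma(\mathbb E[P(G)\mid G\in K_\theta])$ is continuous in $\theta$. By Borsuk–Ulam, some $\theta$ gives the same value on $K_\theta$ and $K_{-\theta}$. Level sets are convex, so this is also the value on $K$. Splitting every cell in this way therefore preserves admissibility.

Conditionally on $G\in K$, put $W=\langle\theta,G-b_K\rangle$. The split lowers the expected trace on $K$ by at least
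$$
\mathbb E\big(\mathbb E[W\mid\operatorname{sign}W]\big)^2\ge(\mathbb E|W|)^2\ge c_0e_K.
$$
Our choice of partition thus forces $\mathbb Ee_Z\le d/N$. Averaging (4) gives $\sum_iV_i\le2d$. $\blacksquare$

### Proof of Lemma 8

Marton's inequality [18] states that any law $Q$ on $\{0,1\}^N$ can be coupled to a product law $Q'$ with expected Hamming distance at most $\sqrt{N\,\mathrm{KL}(Q\|Q')/2}$. The divergence of the law of $A$ from the product of its marginals is $T$. So we can couple $A$ to independent bits $A'$ with
$$
\frac1N\sum_i\Pr[A_i\ne A_i']\le\sqrt{T/(2N)}.
$$
Enlarge the probability space so that $A_i'=\mathbf 1[G_i>t_i]$, for a standard Gaussian vector $G$ and thresholds $t_i\in[-\infty,\infty]$. Apply Lemma 5 with $P(G)=D_{Y\mid G}$, and put $\hat A_i=\mathbf 1[\mathbb E[G_i\mid Z]>t_i]$.

For any $s>0$, Chebyshev's inequality gives
$$
\Pr[\hat A_i\ne A_i']\le\Pr[|G_i-t_i|\le s]+V_i/s^2\le s+V_i/s^2.
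$$
Taking $s=(d/N)^{1/3}$ and averaging,
$$
\frac1N\sum_i\Pr[A_i\ne\hat A_i]\le3(d/N)^{1/3}+\sqrt{T/(2N)}.\tag{5}
$$

Let $E=\{A_i=b\}$ and $F=\{\hat A_i=b\}$, with $\Pr[E]>0$. If $\Pr[F]>0$, then $D_{Y\mid F}$ is a mixture of the distributions $D_{Y\mid Z}$, so $\Gamma(D_{Y\mid F})=\Gamma(D_Y)$. Hence
$$
\Pr[E]\,\|\Gamma(D_{Y\mid E})-\Gamma(D_Y)\|\le\Pr[E]\,\|D_{Y\mid E}-D_{Y\mid F}\|\le2\Pr[E\triangle F].
$$
The outer inequality also holds when $\Pr[F]=0$, because values of $\Gamma$ differ by at most 2. Summing over $b$ bounds the $i$-th term of the lemma by $4\Pr[A_i\ne\hat A_i]$. Now apply (5). $\blacksquare$

### Proof of Proposition 10

Each coordinate $\Gamma_l$ has convex sublevel and superlevel sets. Otherwise, on some segment, the intermediate value theorem would give two points with equal values and a point between them with a different value.

Put $\eta=\epsilon/(4d)$. For any real $t$, the sets $\{\Gamma_l\le t\}$ and $\{\Gamma_l\ge t+\eta\}$ are compact, convex, and at $L_1$ distance at least $\eta$. Separation gives $f_{l,t}:\mathcal Y\to[-2,2]$ whose mean is at most 0 on the first set and at least $\eta$ on the second. If either set is empty, a constant function works.

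Let $\Lambda$ be a product of $\eta$-nets of the coordinate ranges, with $|\Lambda|\le(2/\eta)^d$. To each $u\in\Lambda$ associate the $2d$ functions $f_{l,u_l+\eta}$ and $\eta-f_{l,u_l-2\eta}$. All have nonpositive mean under $p$ if $\|\Gamma(p)-u\|_\infty\le\eta$. At least one has mean at least $\eta$ if $\|\Gamma(p)-u\|_\infty\ge2\eta$.

Consider the $J=4d(k+1)|\Lambda|$ tests
$$
(x,u',y)\mapsto\mathbf 1[a_i(x)=b]\;\mathbf 1[u'=u]\;f(y),
$$
where $f$ is associated with $u$. For every $x$ and $p$, some $u'\in\Lambda$ makes all tests nonpositive in expectation. By minimax, every mixture of tests therefore admits a randomized predictor whose expected test value is nonpositive for all $x$ and $y$.

Run multiplicative weights over the tests, using one sample per round and playing this predictor against the current mixture. Let $g$ be the average of the $m$ predictors. The regret bound, Azuma's inequality and a union bound show that, with probability at least $2/3$, every test has population mean at most $\delta=O(\sqrt{\log J/m})$ under $g$.

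Hence every event $\{U=u,\,a_i=b\}$ on which some coordinate has error at least $2\eta$ has probability at most $\delta/\eta$. For each $i$ there are at most $2|\Lambda|$ such events, and the error on each is at most $2d$. Thus
$$
\mathrm{MC}(g)\le2d\eta+4d|\Lambda|\delta/\eta.
$$
This is at most $\epsilon$ once $\delta\le\eta^2/(2|\Lambda|)$, for which $m=O(|\Lambda|^2\eta^{-4}\log J)$ suffices. $\blacksquare$
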